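# Predictive information of a random long-range Ising chain: a square-root lower bound and a sum rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Nemenman (2000) observed numerically that the predictive information of an Ising chain grows as a power of the word length when the couplings are random and long ranged. We study this ensemble with translation invariant Gaussian couplings of variance $\beta^2/r^2$ at distance $r$. For every $\beta>0$ and every choice of stationary Gibbs states, we prove that the predictive information of $N$ spins lies between constant multiples of $\sqrt N$ and $N^{2/3}\ln N$. We then condition the couplings on a closed bounded set of positive probability on which the susceptibility is bounded, uniformly in external fields and at all higher temperatures. Here the predictive information is *asymptotically equal to $\frac{\pi}{2}\beta\sqrt N$ nats*. A small ball around any finite range interaction, however strong, qualifies, and a sum rule makes the coefficient independent of that interaction. The same coefficient is a lower bound whenever the Gibbs states are pure and unmagnetized. Whether the exponent is exactly $1/2$ without conditioning remains open.

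## 1. Why return to the spin chain?

The predictive information $I_{\rm pred}(N)$ is the information that $N$ consecutive symbols of a stationary sequence carry about its future. Nemenman (2000, Section 2.2; see also Bialek, Nemenman, and Tishby 2001) motivates this quantity by simulating three Ising chains. With a fixed nearest neighbor coupling, $I_{\rm pred}$ is bounded. With one random coupling, it grows logarithmically. With random couplings of variance $1/r^2$ at all distances $r$, it appears to follow a power law.

The third chain is that work's first example of its most complex class of processes, but the calculations that follow do not cover it. They obtain power laws for samples that are independent once the parameters are known. The spins are dependent, their couplings are not absolutely summable, and the chain may order.

Here we show that *the chain belongs to the power-law class at every temperature, with exponent at least $1/2$*. We also show how far this lower bound can be improved: under a bounded susceptibility condition, the exponent is $1/2$ and the coefficient is exactly $\pi\beta/2$. One would guess this value by ignoring all correlations between the spins. Correlations change the entropy per spin and the precision with which each combination of couplings can be learned, but to leading order they leave the total learned information unchanged.

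## 2. Fundamentals

### 2.1 The ensemble

We take the energy to be $-\sum_{x<y}J_{y-x}\sigma_x\sigma_y$, with $\sigma_x=\pm1$, $k_BT=1$, and
$$J_r=\beta g_r/r,\qquad r\ge1,$$
where the $g_r$ are independent standard Gaussians. Call this prior $\mathcal P$. In the simulation the couplings are redrawn after long stretches of the chain. We read them as depending only on distance within a stretch, and take the stretches to be infinitely long. Information is measured in nats.

Write $J_{\le n}$ and $J_{>n}$ for the parts of $J$ at distances up to and beyond $n$. We use the norm
$$\|u\|=2\max_k\Big|\sum_{r\ge1}u_re^{irk}\Big|$$
on the completion of the finitely supported real sequences. It bounds the operator norm of the matrix $(u_{|x-y|})$, with $u_0=0$, which we also denote by $u$. For an absolute constant $c_0$, all $n\ge0$, and all $t\ge0$,
$$\mathcal P\Big(\|J_{>n}\|>c_0\beta\,\frac{\sqrt{\ln(n+2)}+t}{\sqrt{n+1}}\Big)\le e^{-t^2}\tag{1}$$
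(Appendix A.1). By Borel–Cantelli, almost every $J$ has a finite constant $C_J$ such that, for all $n$ and $r$,
$$\|J_{>n}\|\le C_J\sqrt{\frac{\ln(n+2)}{n+1}},\qquad |J_r|\le C_J\epsilon_r,\qquad\text{where }\ \epsilon_s=\frac{\sqrt{\ln(|s|+2)}}{|s|+1}.\tag{2}$$

In any stationary distribution of spins, the spectral theorem gives
$$\Big\langle\Big(\sum_{r\ge1}u_r\sigma_{x\pm r}\Big)^2\Big\rangle\le\frac{\|u\|^2}{4}.\tag{3}$$
Hence the field $b_x=\sum_{y\notin W}J_{|x-y|}\sigma_y$ exerted on the window $W=\{1,\dots,N\}$ converges in mean square. Define
$$\nu_{J,h}(\sigma)\propto\exp\big(\tfrac12\sigma^TJ\sigma+h\cdot\sigma\big),\qquad\sigma\in\{\pm1\}^W .$$
A stationary distribution $\mu_J$ is a *Gibbs state* if, for every $N$, the law of $\sigma_W$ given the other spins is $\nu_{J,b}$. We fix any measurable choice of stationary Gibbs states $\mu_J$; Appendix A.2 constructs one. Averages in $\mu_J$ are written $\langle\cdot\rangle_J$, and $\mathbb E$ also averages over $\mathcal P$. From Eqs. (1) and (3),
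$$\langle|b|^2\rangle_J\le\sum_{n=0}^{N-1}\|J_{>n}\|^2,\qquad \mathbb E|b|^2=O(\ln^2N).\tag{4}$$

Let $\mathcal A$ be a set of couplings with $\mathcal P(\mathcal A)>0$. Draw $J$ from $\mathcal P$ conditioned on $\mathcal A$, and then draw the spins from $\mu_J$. Taking $\mathcal A$ to be the whole space gives the original ensemble. If $S(N)$ is the entropy of $\sigma_W$ and $\mathcal S_0=\lim S(N)/N$, then
$$I_{\rm pred}(N)=S(N)-N\mathcal S_0 .$$

### 2.2 The results

**Theorem 1.** *For every $\beta>0$, every choice of stationary Gibbs states, and every $\mathcal A$ of positive probability, there are constants $0<c,C<\infty$ such that, for large $N$,*
$$c\sqrt N\le I_{\rm pred}(N)\le CN^{2/3}\ln N .$$

Call $\mu_J$ *pure* if its tail is trivial. That is, an event determined by $\{\sigma_y:|y|>L\}$ for every $L$ has probability zero or one. This assumes no rate of decay of correlations.

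**Theorem 2.** *In the same setting,*
$$\liminf_{N\to\infty}\frac{I_{\rm pred}(N)}{\sqrt N}\ge\frac{\pi\beta}{2}\;\mathbb E\Big[\big(1-\langle\sigma_0\rangle_J^2\big)\,\mathbf 1\{\mu_J\text{ is pure}\}\;\Big|\;\mathcal A\Big].$$

Define the *susceptibility* $\chi(J)$ as the supremum of the largest eigenvalue of the covariance matrix of $\nu_{tJ,h}$, over all $N$, all $h\in\mathbb R^W$, and all $t\in[0,1]$.

**Theorem 3.** *Suppose that $\mathcal A$ is closed, has positive probability, and that $\|J\|$ and $\chi(J)$ are bounded on $\mathcal A$. Then*
$$\lim_{N\to\infty}\frac{I_{\rm pred}(N)}{\sqrt N}=\frac{\pi\beta}{2}.$$
*These hypotheses hold for $\{\|J\|\le a\}$ with $0<a<1/2$, and for every sufficiently small closed ball around any finite range interaction.*

### 2.3 Two elementary bounds

**Lemma 1.** *Let $N\ge2$ and $1\le K\le N$. Let $Q$ be the average of $\nu_{J_{\le K}+\Delta',0}$ over any distribution of $\Delta'$ that does not depend on $J$. Then, with $C=C(\beta,\mathcal A)$,*
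$$I(J;\sigma_W\mid\mathcal A)\le I_{\rm pred}(N)\le CK\ln N+\mathbb E\big[D_{\rm KL}(\nu_{J,b}\|Q)\mid\mathcal A\big].\tag{5}$$

*Proof.* Work conditionally on $\mathcal A$. Round $J_1,\dots,J_K$ to multiples of $N^{-2}$. The result $\bar J$ has entropy at most $CK\ln N$, and using it in place of $J_{\le K}$ changes $\ln Q$ by $O(1)$. Mutual information is at most the mean divergence from any fixed output distribution. Applying this given $\bar J$ shows that the right side of Eq. (5) bounds $I(J,\sigma_{W^c};\sigma_W)$.

Now take $\Delta'=0$. The divergence is at most the oscillation of the difference between the two energies, hence at most $N\|J_{>K}\|+2\sqrt N|b|$. With $K=\lceil N^{2/3}\rceil$, Eqs. (1) and (4) give
$$I(J,\sigma_{W^c};\sigma_W)=O(N^{2/3}\ln N).\tag{6}$$
In particular, conditioning on $J$ does not change the entropy rate. Therefore $N\mathcal S_0=H(\sigma_W\mid J,\sigma_{\le0})$, and $I_{\rm pred}(N)=I(J,\sigma_{\le0};\sigma_W)$. This lies between $I(J;\sigma_W)$ and $I(J,\sigma_{W^c};\sigma_W)$. ∎

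Equation (6) also proves the upper bound in Theorem 1.

## 3. Where should the coefficient come from?

We begin with a heuristic calculation, on which the proofs do not rely. For free spins, a window has Fisher information about $N$ for each $J_r$ with $r\ll N$. That coupling should contribute $\frac12\ln(1+N\beta^2/r^2)$ nats. Since
$$\frac12\int_0^\infty\ln\Big(1+\frac{a^2}{z^2}\Big)dz=\frac{\pi a}{2}\qquad(a\ge0),\tag{7}$$
the total is $\frac\pi2\beta\sqrt N$, and it comes from distances of order $\sqrt N$.

If the spins have structure factor $f(k)$, Wick's rule suggests that a group of distant couplings, modulated at wave number $k$, has Fisher information $Nf(k)^2$. Equation (7) takes a square root, so the total is multiplied by $\int f$. Here and below, integrals over $k$ use the measure $dk/2\pi$. But
$$\int f=\langle\sigma_0^2\rangle=1 .$$
This is the sum rule. It applies because the variance falls as $r^{-2}$; for variance $r^{-2\alpha}$ the same heuristic gives $\int f^{1/\alpha}$.

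In the proofs, wave numbers enter through a case of Szegő's theorem (Appendix A.3). Let $\mathsf T_w(q)$ be the $w\times w$ Toeplitz matrix of Fourier coefficients of $q$. Then
$$\frac1w\operatorname{tr}\big[\mathsf T_w(p^2)^{1/2}\big]\longrightarrow\int p\qquad\text{for }0\le p\in L^2 .\tag{8}$$

## 4. Learning at any temperature

We know little about the Gibbs states at low temperature, so we need statistics that can be controlled by the conditional distributions alone. We use correlations between the errors made in predicting two distant spins from their surroundings.

### 4.1 Correlations of residuals

Fix an integer $L\ge0$ and a set $\mathcal B\subset\mathcal A$ of positive probability on which $C_J$ is bounded. In this section, constants depend on $L$ and on that bound, and estimates are uniform over $J\in\mathcal B$. Put
$$K=\lfloor N^{2/5}\rfloor,\qquad \delta=\sqrt{(\ln N)/K}.$$

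Let $B_x=[x-L,x+L]$, and let $h_x$ be the vector of fields exerted on this block by the spins outside it. The conditional mean of $\sigma_x$ given those spins is $m(h_x)$, where the function $m$ depends only on $J_{\le 2L}$. Its derivatives are cumulants of spins, so those of first and second order are bounded. Let $\tilde h_x$ be the fields computed with $J_{\le K}$ alone, and define
$$\tau_x=\sigma_x-m(h_x),\qquad\tilde\tau_x=\sigma_x-m(\tilde h_x),\qquad e_x=\tilde\tau_x-\tau_x .$$
By Eqs. (2) and (3), $\langle e_x^2\rangle_J\le C\delta^2$.

Let $X=\{x:[x-L-K,x+L+K]\subset W\}$. Our statistic is
$$T_r=\frac1{\sqrt N}\sum_{x,\,x+r\in X}\tilde\tau_x\tilde\tau_{x+r}.$$
It is a function of $\sigma_W$ and $J_{\le K}$. The sums over $x$ below have the same range. We always take $r/\sqrt N\to z\in(0,\infty)$, so eventually $r>K+2L$.

For $y=x+r$, the direct interaction between the two blocks is
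$$V_{xy}=\sum_{|i|,|j|\le L}J_{r+j-i}\,\sigma_{x+i}\sigma_{y+j}=O(\epsilon_r).$$
Let $\tau_x^y$ be $\tau_x$ computed without the field from $B_y$, and define $\tau_y^x$ likewise. Set
$$\psi_{xy}=\tau_x^y\,\tau_y^x\,e^{-V_{xy}} .$$
The factor $\tau_y^x$ does not depend on the spins in $B_x$, and $e^{-V_{xy}}$ cancels the field that $B_y$ exerts on them. Thus *$\psi_{xy}$ has conditional mean zero given the spins outside $B_x$*. The same holds for $B_y$.

**Lemma 2.** *Up to an error that tends to zero in $L^1(\mu_J)$,*
$$T_r=\sqrt N\sum_{|i|,|j|\le L}J_{r+j-i}\,R_r^{ij}+\xi_r+\zeta_r,\tag{9}$$
*where*
$$R_r^{ij}=\frac1N\sum_x(\tau_x\sigma_{x+i})(\tau_{x+r}\sigma_{x+r+j}),\qquad \xi_r=\frac1{\sqrt N}\sum_x\psi_{x,x+r},\qquad\zeta_r=\frac1{\sqrt N}\sum_xe_xe_{x+r}.$$

*Proof.* Put $e_x^y=\tilde\tau_x-\tau_x^y$. Both $\tau_x^y-\tau_x$ and $e_x^y-e_x$ are $O(\epsilon_r)$. Expanding $(\tau_x^y+e_x^y)(\tau_y^x+e_y^x)$ gives
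$$\tilde\tau_x\tilde\tau_y=\tau_x\tau_yV_{xy}+\psi_{xy}+e_xe_y+\tau_xe_y^x+e_x^y\tau_y+O\big(\epsilon_r(\epsilon_r+|e_x|+|e_y|)\big).$$
The first three terms give Eq. (9). The last contributes $O(\sqrt N\epsilon_r\delta)=o(1)$ in mean. It remains to treat the two cross terms.

Hold the spins outside $W$ fixed, so that every field is an affine function of $\sigma_W$. Let $\nabla_xF$ be $F$ minus its value when all spins in $B_x$ are reset to $+1$. This reset changes the spins in $B_{x'}$, and the fields on $B_{x'}$, by $O(\epsilon_{x-x'})$. The estimate includes overlapping blocks, for which $\epsilon_{x-x'}$ is bounded below.

Put $a_x=\tau_xe_{x+r}^x$. Since $r>K+2L$, the second factor does not depend on $B_x$. Hence $a_x$ has conditional mean zero given the spins outside $B_x$, and
$$|\langle a_xa_{x'}\rangle_J|=|\langle a_x\nabla_xa_{x'}\rangle_J|\le C\delta\,(\epsilon_{x-x'}+\epsilon_{x-x'-r}).$$
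So $N^{-1/2}\sum_xa_x$ has second moment $O(\delta\ln^{3/2}N)=o(1)$. The other cross term is handled in the same way. ∎

### 4.2 Controlling the noise

In a pure state, the average of a product of translated bounded observables factorizes when their mutual distances diverge. To see this, approximate the observables by local ones. The conditional mean of any one of them, given the spins outside a growing interval, tends to a constant, and induction finishes the argument.

Let $\gamma_s=\langle\tau_0\tau_s\rangle_J=\langle\tau_0\nabla_0\tau_s\rangle_J=O(\epsilon_s)$. Because $\epsilon$ is square summable, the sequence $\tau$ has a spectral density $p\ge0$ in $L^2$, with $\int p=\gamma_0>0$.

**Lemma 3.** *In every Gibbs state, $\langle\xi_r\rangle_J=0$ and $\langle\xi_r^2\rangle_J\le C$. If the state is pure, then for each fixed $d$,*
$$\langle\xi_r\xi_{r+d}\rangle_J\longrightarrow\sum_s\gamma_s\gamma_{s+d}=\int p(k)^2e^{idk}.$$

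*Proof.* The mean vanishes term by term. Put $r'=r+d$, $\psi=\psi_{x,x+r}$, and $\psi'=\psi_{x+s,\,x+s+r'}$. Since $\psi$ is centered in each of its two blocks,
$$\langle\psi\psi'\rangle_J=\langle\psi\,\nabla_x\nabla_{x+r}\psi'\rangle_J .$$
Now $\psi'$ is a function, with bounded second derivatives, of the spins in its own two blocks and the fields on them. The two resets shift these variables additively. Therefore
$$|\langle\psi\psi'\rangle_J|\le C(\epsilon_s+\epsilon_{s+r'})(\epsilon_{s-r}+\epsilon_{s+d}).$$
The sum of this bound over $s$ is bounded by Cauchy–Schwarz, which proves the variance estimate.

Of the four products in the bound, all but $\epsilon_s\epsilon_{s+d}$ have sums tending to zero, because their relative shifts diverge. Thus large $|s|$ contributes uniformly little. For fixed $s$, use $\psi_{xy}=\tau_x\tau_y+o(1)$. Purity then gives $\langle\psi\psi'\rangle_J\to\gamma_s\gamma_{s+d}$. ∎

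The term $\zeta_r$ need not be small if the spins are ordered. However, it has a short approximate description, simultaneously for all $r$. It is an autocorrelation, so a discrete Fourier transform on $2N$ points gives, for $r\le N$,
$$\zeta_r=\sum_kq_k\cos rk,\qquad q_k\ge0,\qquad\sum_kq_k=\zeta_0,\qquad\langle\zeta_0\rangle_J\le CN^{1/10}\ln N .$$
Draw conditionally independent Poisson variables $n_k$ with means $N^{1/4}q_k$, and put $\hat\zeta_r=N^{-1/4}\sum_kn_k\cos rk$. The mean square of $\hat\zeta_r-\zeta_r$ is at most $N^{-1/4}\langle\zeta_0\rangle_J=o(1)$.

Let $U=(n_k)$ when $J\in\mathcal B$, and $U=0$ otherwise. We can encode $U$ by listing its frequencies with multiplicity, followed by an end marker. Its entropy is therefore
$$H(U)\le\Big(1+\mathbb E\sum_kn_k\Big)\ln(2N+1)=O(N^{7/20}\ln^2N)=o(\sqrt N).\tag{10}$$
Revealing $U$ to the learner removes $\zeta_r$ at negligible cost.

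### 4.3 From statistics to information

Divide the distances $r>K$ into consecutive bands of length $w+4L$, with $w$ fixed. For each band, let $\theta$ be the vector of its Gaussians $g_r$. Let $T$ be the vector of $\mathbf 1_{\mathcal B}(T_r-\hat\zeta_r)$ over its middle $w$ distances. Under the unconditioned prior, define
$$I_N(z)=I(\theta;J_{\le K},T)$$
for the band containing $\lceil z\sqrt N\rceil$, and set $I_N(z)=0$ if there is no such band.

Let $O$ equal $\sigma_W$ when $J\in\mathcal B$, and a blank symbol otherwise. Lemma 1 and the chain rule give
$$\ln2+\mathcal P(\mathcal A)I_{\rm pred}(N)\ge I(J;O)\ge I(J_{>K};O,U\mid J_{\le K})-H(U).$$
The bands are independent of each other and of $J_{\le K}$. Information about independent variables is at least the sum of the informations about each. With Eq. (10) and Fatou's lemma, this yields
$$\mathcal P(\mathcal A)\liminf_N\frac{I_{\rm pred}(N)}{\sqrt N}\ge\frac1{w+4L}\int_0^\infty\liminf_NI_N(z)\,dz.\tag{11}$$

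Fix $z$ and take a subsequence that attains $\liminf I_N(z)$. By Lemma 3, a further subsequence makes $(J,\mathbf 1_{\mathcal B},\theta,\mathbf 1_{\mathcal B}R,\mathbf 1_{\mathcal B}\xi)$ converge in law. We keep the letters $\theta,R,\xi,T$ for the limits, which have three properties.

- The vector $\theta$ is standard Gaussian and independent of $J$, since before the limit it is independent of $J_{\le K}$.
- We have $\mathbb E[\xi\mid J,\theta]=0$. This holds before the limit, and bounded second moments preserve it.
- We have $\liminf I_N(z)\ge I(\theta;J,T)$, by lower semicontinuity of mutual information.

*Proof of the lower bound in Theorem 1.* Take $L=0$ and $w=1$. The variables $\tau_x\sigma_x=1-\sigma_x\tanh h_x$ are strictly positive and identically distributed. Choose $a>0$ so that, given $\mathcal B$, each exceeds $a$ with probability at least $3/4$. Any two then both exceed $a$ with probability at least $1/2$. Hence the limiting variable $R$ is nonnegative and has positive mean.

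Equation (9) becomes $T=(\beta/z)R\theta+\xi$, so
$$\mathbb E[\theta T]=(\beta/z)\,\mathbb E[R\theta^2]>0 .$$
Thus $\theta$ and $T$ are dependent. The integrand in Eq. (11) is positive for every $z$, and so is its integral. ∎

### 4.4 The coefficient in pure states

*Proof of Theorem 2.* We may assume that pure states have positive probability within $\mathcal A$, and choose $\mathcal B$ to contain only couplings with pure states. Put
$$\varphi_i=\langle\tau_0\sigma_i\rangle_J,\qquad\hat\varphi(k)=\sum_{|j|\le L}\varphi_je^{ijk}.$$
Factorization of two and of four observables shows that $R_r^{ij}\to\varphi_i\varphi_j$ in $L^2(\mu_J)$. So, on $\mathcal B$, the limit of Eq. (9) is
$$T=(\beta/z)\,\mathsf A\theta+\xi .$$
Here $\mathsf A$ is the $w\times(w+4L)$ convolution matrix with symbol $|\hat\varphi|^2$. Its central square block is $\mathsf A_0=\mathsf T_w(|\hat\varphi|^2)$. By Lemma 3 and Fatou's lemma, the covariance of $\xi$ given $J$ is at most the positive definite matrix $\mathsf G=\mathsf T_w(p^2)$.

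Given $J$, apply the linear estimator of $\theta$ that would be optimal for Gaussian noise of covariance $\mathsf G$. Its error covariance is at most $(1+\beta^2z^{-2}\mathsf A^T\mathsf G^{-1}\mathsf A)^{-1}$. Since Gaussians maximize entropy,
$$I(\theta;J,T)\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal B}\ln\det(1+\beta^2z^{-2}\mathsf A^T\mathsf G^{-1}\mathsf A)\big].$$
By Eq. (7), integration over $z$ turns half the log determinant into $\pi\beta/2$ times the sum of the singular values of $\mathsf G^{-1/2}\mathsf A$. That sum is at least
$$\operatorname{tr}(\mathsf G^{-1/2}\mathsf A_0)\ge\frac{(\operatorname{tr}\mathsf A_0^{1/2})^2}{\operatorname{tr}\mathsf G^{1/2}},$$
where we applied Cauchy–Schwarz to $\mathsf A_0^{1/2}\mathsf G^{-1/4}$ and $\mathsf G^{1/4}$.

Divide by $w+4L$ and let $w\to\infty$. By Eq. (8), the right side tends to
$$\frac{(\int|\hat\varphi|)^2}{\int p}\ge\frac{\varphi_0^2}{\gamma_0}=\gamma_0,$$
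because $\langle\tau_0\sigma_0\rangle_J=\langle\tau_0^2\rangle_J$. Thus Eq. (11) and Fatou's lemma give
$$\mathcal P(\mathcal A)\liminf_N\frac{I_{\rm pred}(N)}{\sqrt N}\ge\frac{\pi\beta}2\,\mathbb E[\mathbf 1_{\mathcal B}\gamma_0].$$
Finally, $\gamma_0=1-\langle m(h_0)^2\rangle_J$. As $L\to\infty$, backward martingale convergence and purity give $\gamma_0\to1-\langle\sigma_0\rangle_J^2$. Letting the bound on $C_J$ increase completes the proof. ∎

## 5. The matching upper bound

### 5.1 Consequences of a finite susceptibility

The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Note that adding a multiple of the identity to the coupling matrix does not change $\nu$.

**Lemma 4.** *Let $\mathsf B,\mathsf P$ be symmetric matrices with $0\preceq\mathsf P\preceq a$. Suppose the covariance of $\nu_{\mathsf B,h}$ is at most $\chi$ for every $h$, and $a\chi<1$. Then $\nu_{\mathsf B+\mathsf P,h}=\mathbb E_y\,\nu_{\mathsf B,h+y}$ for a random field with $\mathbb E_y|y|^2\le(a+a^2)N$. Moreover, for every $F$,*
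$$\operatorname{Var}_{\mathsf B+\mathsf P,h}F\le\frac1{1-a\chi}\,\mathbb E_y\operatorname{Var}_{\mathsf B,h+y}F .$$

*Proof.* Draw $\sigma$ from $\nu_{\mathsf B+\mathsf P,h}$. Let $Z$ be $\mathsf P^{1/2}\sigma$ plus an independent standard Gaussian vector, and let $y=\mathsf P^{1/2}Z$. Given $Z$, the spins have law $\nu_{\mathsf B,h+y}$.

The negative log density of $Z$ has Hessian at least $1-a\chi$. The gradient of $\mathbb E[F\mid Z]$ is $\mathsf P^{1/2}\operatorname{Cov}(\sigma,F\mid Z)$, with squared length at most $a\chi\operatorname{Var}(F\mid Z)$. The inequality of Brascamp and Lieb (1976) bounds a variance by the mean squared gradient divided by the lower bound on the Hessian. Hence
$$\operatorname{Var}\mathbb E[F\mid Z]\le\frac{a\chi}{1-a\chi}\,\mathbb E\operatorname{Var}(F\mid Z).$$
Adding $\mathbb E\operatorname{Var}(F\mid Z)$ proves the claim. ∎

We need four consequences.

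**Stability.** Taking $\mathsf B=tJ$, $\mathsf P=t(\Delta+\|\Delta\|)$, and $F$ linear gives
$$\chi(J+\Delta)\le\frac{\chi(J)}{1-2\|\Delta\|\chi(J)}\tag{12}$$
whenever the denominator is positive. Now $\chi(0)=1$, and $\chi$ is finite for every finite range interaction (Appendix A.4). Every ball around such an interaction has positive probability, by Eq. (1) and the independence of $J_{\le n}$ and $J_{>n}$. This proves the last sentence of Theorem 3.

**A Poincaré inequality.** Apply Lemma 4 repeatedly, $n$ times in all, with $\mathsf P=(J+\|J\|)/n$. This ends at product measures, for which we use the Efron–Stein inequality. Letting $n\to\infty$ gives
$$\operatorname{Var}_{J,h}F\le e^{2\|J\|\chi(J)}\;\nu_{J,h}\Big[\sum_x\big(F(\sigma)-F(\sigma^x)\big)_+^2\Big],\tag{13}$$
where $\sigma^x$ is $\sigma$ with spin $x$ flipped.

**Response to a field.** Differentiating along $th$ and applying Cauchy–Schwarz gives
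$$|\nu_{J,h}[F]-\nu_{J,0}[F]|\le\sqrt{\chi(J)}\,|h|\max_{0\le t\le1}\sqrt{\operatorname{Var}_{J,th}F}.\tag{14}$$
Similarly, $D_{\rm KL}(\nu_{J,h}\|\nu_{J,0})=\int_0^1t\operatorname{Var}_{J,th}(h\cdot\sigma)\,dt\le\chi(J)|h|^2/2$.

**Purity.** Suppose $\chi(J)<\infty$ and Eq. (2) holds. Let $F_x$ be the translates of a local observable that fit inside $W$. By Eq. (13), $\sum_xa_xF_x$ has variance at most $C|a|^2$ in any field. Equation (14) then gives
$$\sum_x\big(\nu_{J,b}[F_x]-\nu_{J,0}[F_x]\big)^2\le C|b|^2 .$$
The average of each summand bounds the variance of the conditional mean of $F_x$ given the tail. That variance does not depend on $x$, and $\langle|b|^2\rangle_J=o(N)$, so it vanishes. Hence $\mu_J$ is pure. Taking $F_x=\sigma_x$, for which $\nu_{J,0}[F_x]=0$, also shows that $\langle\sigma_0\rangle_J=0$.

Theorem 2 now supplies the lower bound in Theorem 3.

### 5.2 Removing the boundary

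Assume from here on that $\mathcal A$ is closed and that $\|J\|,\chi(J)\le\chi_0$ on $\mathcal A$. Again put $K=\lfloor N^{2/5}\rfloor$. Let $\mathcal E$ be the event $\|J_{>K}\|\le N^{-1/6}$. By Eq. (1), $\mathcal P(\mathcal E^c)$ decays faster than any power of $N$.

In Lemma 1, let $\Delta'$ have the law of $J_{>K}$ conditioned on $\mathcal E$. The divergence in Eq. (5) never exceeds $N(2+\|J_{\le K}\|)$, so $\mathcal E^c$ contributes $o(1)$.

For $J\in\mathcal A\cap\mathcal E$, write
$$\Phi(\sigma)=\ln\frac{Q(\sigma)}{\nu_{J,0}(\sigma)}=\ln\int\exp\Big[\tfrac12\sigma^T\big(\Delta'-J_{>K}+2N^{-1/6}\big)\sigma\Big]\rho(d\Delta'),$$
where the positive measure $\rho$ absorbs the normalizations. Each matrix in the exponent lies between $0$ and $4N^{-1/6}$. So this formula defines a convex function on $\mathbb R^W$, whose gradient has length at most $4N^{1/3}$ on the cube.

By convexity, $(\Phi(\sigma)-\Phi(\sigma^x))_+\le2|\partial_x\Phi(\sigma)|$. Equation (13) therefore gives $\operatorname{Var}\Phi\le CN^{2/3}$ in any field. Using Eq. (14),
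$$D_{\rm KL}(\nu_{J,b}\|Q)=D_{\rm KL}(\nu_{J,b}\|\nu_{J,0})-\nu_{J,b}[\Phi]\le D_{\rm KL}(\nu_{J,0}\|Q)+C|b|^2+CN^{1/3}|b| .$$
By Eq. (4), the last two terms have mean $o(\sqrt N)$.

For fixed $J_{\le K}$, let $\Delta$ be an unconditioned copy of $J_{>K}$, draw $\sigma$ from $\nu_{J_{\le K}+\Delta,0}$, and put $I_N^{\rm free}=I(\Delta;\sigma)$. The average of $\mathbf 1_{\mathcal E}D_{\rm KL}(\nu_{J,0}\|Q)$ over $J_{>K}$ equals $\mathcal P(\mathcal E)I(\Delta;\sigma\mid\mathcal E)$, which is at most $I_N^{\rm free}$.

Let $\mathcal H_N$ be the event that $J_{\le K}$ is within $N^{-1/6}$ of $\mathcal A$. It contains $\mathcal A\cap\mathcal E$, so
$$\mathcal P(\mathcal A)\,I_{\rm pred}(N)\le\mathbb E\big[\mathbf 1_{\mathcal H_N}I_N^{\rm free}\big]+o(\sqrt N).\tag{15}$$
Because $\mathcal A$ is closed, Eq. (2) implies that $\mathbf 1_{\mathcal H_N}\to\mathbf 1_{\mathcal A}$ almost surely.

### 5.3 The Fisher information of distant couplings

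For $K<r<N$, put $Y_r=\sum_{x=1}^{N-r}\sigma_x\sigma_{x+r}$. The Fisher information matrix for $\Delta$ is the covariance matrix of the $Y_r$. Let $\mathcal F$ be its average over $\Delta$, and let $\Sigma=\operatorname{diag}(\beta^2/r^2)$ be the prior covariance. For a Gaussian prior, the inequality of Efroimovich (1979; see Aras et al. 2019) states that
$$I_N^{\rm free}\le\tfrac12\ln\det(1+\Sigma\mathcal F).\tag{16}$$

On $\mathcal H_N$, Eqs. (12) and (13) give $\operatorname{Var}Y_r\le CN$ whenever $\|\Delta\|\le N^{-1/6}$. The remaining $\Delta$ contribute at most $N^2\mathcal P(\mathcal E^c)=o(1)$ to $\mathcal F_{rr}$. Hadamard's inequality and Eq. (7) then show that $I_N^{\rm free}\le C\sqrt N$ on $\mathcal H_N$. By Eq. (15) and the reverse Fatou lemma, it suffices to prove that
$$\limsup_N I_N^{\rm free}/\sqrt N\le\pi\beta/2\tag{17}$$
for each $J\in\mathcal A$ that satisfies Eq. (2).

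Fix such a $J$ and $0<\eta<1/(16\chi_0)$. Choose $\ell$ with $\|J_{>\ell}\|\le\eta$, and put $J^0=J_{\le\ell}$. Then $\chi(J^0)\le2\chi_0$. Below, $C$ does not depend on $\eta$ or $\ell$.

For large $N$ and $\|\Delta\|\le N^{-1/6}$, the matrix $\mathsf P=J_{\le K}+\Delta-J^0+2\eta$ lies between $0$ and $4\eta$. Lemma 4 bounds every variance by $1+C\eta$ times its average in the finite range chain $\nu_{J^0,y}$, where $\mathbb E_y|y|^2\le C\eta N$.

Let $\bar\sigma$ and $\Gamma$ be the mean and covariance of that chain, and let $\hat\sigma=\sigma-\bar\sigma$. Write $\Gamma^0$ for its covariance in zero field. We claim that, in Frobenius norm,
$$|\bar\sigma|\le C|y|,\qquad\|\Gamma-\Gamma^0\|_F\le C|y|.\tag{18}$$
The first bound follows from Eq. (14). For the second, fix a symmetric matrix $\mathsf M$ and vary the field along $ty$. The derivative of $\operatorname{tr}(\mathsf M\Gamma)$ is $\operatorname{Cov}(\hat\sigma^T\mathsf M\hat\sigma,\;y\cdot\sigma)$. Flipping spin $x$ changes $\hat\sigma^T\mathsf M\hat\sigma$ by $4\mathsf M_{xx}-4\sigma_x(\mathsf M\hat\sigma)_x$, so Eq. (13) bounds its variance by $C\|\mathsf M\|_F^2$. The derivative is thus at most $C\|\mathsf M\|_F|y|$ in absolute value, which proves the claim.

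Now let $u$ be supported on $K<r<N$, with Toeplitz matrix $\mathsf U$. Then
$$\sum_ru_rY_r=\tfrac12\hat\sigma^T\mathsf U\hat\sigma+\bar\sigma^T\mathsf U\hat\sigma+\text{constant}.$$
The first term has variance $\frac12\operatorname{tr}(\mathsf U\Gamma\mathsf U\Gamma)$ plus a sum of fourth cumulants. Each of these cumulants involves two sites more than $K$ apart. By Appendix A.4, their total is at most $C_\ell N^4e^{-c_\ell K}|u|^2$, which is below $|u|^2$ for large $N$.

Let $\mathsf D=|\Gamma-\Gamma^0|$ be the matrix absolute value. Then
$$\operatorname{tr}(\mathsf U\Gamma\mathsf U\Gamma)-\operatorname{tr}(\mathsf U\Gamma^0\mathsf U\Gamma^0)=\operatorname{tr}\big[\mathsf U(\Gamma-\Gamma^0)\mathsf U(\Gamma+\Gamma^0)\big]\le4\chi_0\operatorname{tr}(\mathsf U\mathsf D\mathsf U).$$
Define $\mathcal F^0$ by $u^T\mathcal F^0u=\frac12\operatorname{tr}(\mathsf U\Gamma^0\mathsf U\Gamma^0)$. Combining these estimates,
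$$\operatorname{Var}_{J^0,y}\sum_ru_rY_r\le(1+\sqrt\eta)\Big[u^T\mathcal F^0u+2\chi_0\operatorname{tr}(\mathsf U\mathsf D\mathsf U)+|u|^2\Big]+\frac{C}{\sqrt\eta}\,|\mathsf U\bar\sigma|^2 .$$

Every term on the right is a nonnegative quadratic form in $u$. If $u$ is a coordinate vector, $\mathsf U$ has operator norm at most $2$, and Eq. (18) gives
$$u^T\mathcal F^0u\le CN,\qquad\operatorname{tr}(\mathsf U\mathsf D\mathsf U)\le C\sqrt N|y|,\qquad|\mathsf U\bar\sigma|^2\le C|y|^2 .$$
Averaging over $y$ and over all $\Delta$, we conclude that for large $N$
$$\mathcal F\preceq\mathcal F^0+\mathcal F^1,\qquad\mathcal F^1\succeq0,\qquad\mathcal F^1_{rr}\le C\sqrt\eta\,N .$$
For positive semidefinite matrices, $\det(1+\mathsf X+\mathsf Y)\le\det(1+\mathsf X)\det(1+\mathsf Y)$. Applying Hadamard's inequality and Eq. (7) to $\mathcal F^1$, we obtain from Eq. (16)
$$I_N^{\rm free}\le\tfrac12\ln\det(1+\Sigma\mathcal F^0)+C\eta^{1/4}\sqrt N.\tag{19}$$

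### 5.4 The sum rule

Far from the ends of the window, $\Gamma^0_{x,x+s}$ tends to the correlation function $c_s$ of the infinite chain with couplings $J^0$. Its structure factor $f\ge0$ satisfies $\int f=1$. Explicitly,
$$\mathcal F^0_{rr'}=\sum_{x,x'}\big(\Gamma^0_{x,x'}\Gamma^0_{x+r,x'+r'}+\Gamma^0_{x,x'+r'}\Gamma^0_{x+r,x'}\big).$$
Let $r/\sqrt N\to z$ with $r'-r=d$ fixed. Exponential decay of $\Gamma^0$ makes the second term negligible, and gives
$$\mathcal F^0_{rr'}/N\longrightarrow\sum_sc_sc_{s+d}=\int f(k)^2e^{idk}.$$

Divide the distances into bands of length $w$. By Fischer's inequality, the log determinant in Eq. (19) is at most the sum of the log determinants of the diagonal blocks. The block at distance $z\sqrt N$ contributes at most $w\ln(1+C/z^2)$, which is integrable in $z$. Dominated convergence and Eq. (7) give
$$\limsup_N\frac{\ln\det(1+\Sigma\mathcal F^0)}{2\sqrt N}\le\frac1{2w}\int_0^\infty\ln\det\Big(1+\frac{\beta^2}{z^2}\mathsf T_w(f^2)\Big)dz=\frac{\pi\beta}{2w}\operatorname{tr}\big[\mathsf T_w(f^2)^{1/2}\big].$$
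By Eq. (8), the right side tends to $\frac{\pi\beta}{2}\int f=\frac{\pi\beta}2$ as $w\to\infty$, whatever $J^0$ is. Letting $\eta\to0$ in Eq. (19) proves Eq. (17), and with it Theorem 3. ∎

## 6. Relation to earlier work

For conditionally independent samples, Clarke and Barron (1990) found the information between data and finitely many parameters. Haussler and Opper (1997) obtained power laws for infinite dimensional families. Stationary processes with provable power laws have also been constructed, motivated by Hilberg's (1990) analysis of English. Examples are the Santa Fe processes and the hidden Markov processes of Dębowski (2012, 2014). These processes were designed to have the property. We know of no earlier proof for the Ising ensemble.

Estimating Ising couplings from one sample goes back to the pseudolikelihood of Besag (1975). Chatterjee (2007) treated one unknown parameter without a high temperature assumption. Dagan et al. (2021) treated general families with bounded $\sum_y|J_{xy}|$, obtaining error bounds up to constants and logarithms. That sum diverges in our ensemble, and Theorem 3 requires the exact constant. Area laws for thermal states (Wolf et al. 2008; Kim, Kuwahara, and Saito 2024) bound mutual information when the Hamiltonian is known, so they do not include the information gained by learning it.

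Several of our tools are borrowed. Correlating regression residuals is standard for Gaussian graphical models (Ren et al. 2015). The factor $e^{-V}$ in $\psi$ is a form of interaction screening (Vuffray et al. 2016). The short description of $\zeta$ is Maurey's sampling argument (Pisier 1981). Inequalities of the type of Eq. (13) are due to Eldan, Koehler, and Zeitouni (2022), Chen and Eldan (2022), and Bauerschmidt and Dagallier (2024).

## 7. Discussion

Under the hypotheses of Theorem 3, the learning curve $\Lambda(N)=I_{\rm pred}(N+1)-I_{\rm pred}(N)$ is also determined. It is nonincreasing, so the asymptotics can be differentiated:
$$\Lambda(N)\sim\frac{\pi\beta}{4\sqrt N}.$$

Our estimates also confirm, in this regime, Nemenman's interpretation that the power law comes from learning. For almost every $J$ with $\chi(J)<\infty$, the predictive information of the single state $\mu_J$ is at most
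$$\big\langle D_{\rm KL}(\nu_{J,b}\|\nu_{J,0})\big\rangle_J\le\tfrac12\chi(J)\langle|b|^2\rangle_J=O(\ln^2N).$$
The whole $\sqrt N$ term is therefore due to ignorance of the couplings.

In density estimation with the prior of Bialek, Callan, and Strong (1996), the coefficient of $\sqrt N$ depends on the target. Nemenman (2000, Section 2.4.7) expected a coordinate invariant prior to remove that dependence. We have not settled that question, but the spin chain does have a coefficient independent of the target throughout the region covered by Theorem 3. The reason is the constraint $\sigma_x^2=1$.

For the unconditioned prior and small $\beta$, Theorem 2 together with Eqs. (1) and (12) gives
$$\liminf_N\frac{I_{\rm pred}(N)}{\sqrt N}\ge\frac{\pi\beta}{2}\big(1-e^{-c/\beta^2}\big).$$
We have not proved a matching upper bound without conditioning, at any $\beta$. The prior always gives some weight to strong couplings, and for those with infinite susceptibility we have only Eq. (6). It remains open whether ordered phases can raise the exponent above $1/2$. Theorem 1 shows that they cannot lower it, and cannot raise it beyond $2/3$.

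## Appendix

### A.1 The tail of the couplings

This is the estimate of Salem and Zygmund (1954). Consider the part of $\sum_rJ_re^{irk}$ with $m\le r<2m$. By Bernstein's inequality, its maximum is at most twice its maximum on a grid of $O(m)$ points. Each grid value is Gaussian with variance at most $\beta^2/m$. The expected maximum is therefore at most $C\beta\sqrt{\ln(m+1)/m}$. Summing over $m=2^j(n+1)$ bounds $\mathbb E\|J_{>n}\|$. As a function of $g$, this norm has Lipschitz constant at most $C\beta/\sqrt{n+1}$, and Gaussian concentration gives Eq. (1).

### A.2 Existence of stationary Gibbs states

Take a ring of $M$ spins with couplings $J_r$ for $r<M/2$, and extend it periodically. Pass to a weak subsequential limit of the joint law of $(J,\sigma)$ in the product topology. The limit is stationary and has marginal $\mathcal P$.

Equation (3) holds on the ring. So truncating the boundary field of a fixed window to distances at most $n$ changes its conditional law by $O(\sqrt{(\ln n)/n})$ in mean total variation, uniformly in $M$. The truncated conditional law is a bounded continuous function of finitely many coordinates. Letting $M\to\infty$ and then $n\to\infty$ proves the Gibbs property for the conditional law of $\sigma$ given $J$.

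### A.3 Proof of Eq. (8)

We have $\mathsf T_w(p^2)\succeq\mathsf T_w(p)^2$. Hence the trace of its square root is at least $\operatorname{tr}\mathsf T_w(p)=w\int p$.

For the other direction, put $v_k=w^{-1/2}(e^{ijk})_{j=1}^w$. Then
$$\frac1w\operatorname{tr}\big[\mathsf T_w(p^2)^{1/2}\big]=\int v_k^*\,\mathsf T_w(p^2)^{1/2}v_k\le\int\big(v_k^*\,\mathsf T_w(p^2)\,v_k\big)^{1/2}.$$
The expression under the last square root is a Fejér mean of $p^2$, and these means converge in $L^1$. The right side therefore tends to $\int p$.

### A.4 Finite range chains

For couplings of range $\ell$, divide the window into consecutive cells of $\ell$ spins, the last possibly shorter. In any external field, the cells form a Markov chain. Its transition probabilities are proportional to $e^{V(s,s')}\rho(s')$, with $|V|\le v=\sum_rr|J_r|$. Any two rows of a transition matrix have ratios between $e^{-4v}$ and $e^{4v}$. Each step therefore contracts total variation distance by a factor of at most $1-e^{-4v}$, independently of the field.

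It follows that covariances decay exponentially, so $\chi(J)<\infty$. Splitting four sites at their largest gap shows that fourth cumulants decay exponentially in the diameter, again uniformly in the field. In zero field, the Perron–Frobenius theorem for the transfer matrix gives the bulk limits $c_s$ used in Section 5.4.
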